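# On Decentralized 20 Questions with Unreliable Agents: Fast Medians and Slow Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the decentralized 20 questions algorithm of Tsiligkaridis, Sadler and Hero, each of $M$ agents queries at the median of its belief, averages beliefs with its neighbors, and reports the mean. We ask whether the reported mean profits from information sharing as the median does. For agents with uniform priors and error probability $(1-\theta)/2$, with $\theta$ small, we show that sharing can speed up the median while making the mean far slower than it is in isolation.

On the complete graph with fixed self-reliance $a\in[1/2,1)$, the medians converge with almost sure exponent $a\theta^2(1-a/(2M))+O(\theta^{5/2})$. The means, the tails of the beliefs and the disagreement between agents have exponent $a^2\theta^2/(2M)+O(\theta^3)$, and its exact order is $\theta^2/M+\theta^3$, uniformly in $M$. An isolated agent attains $\theta^2/2$ to leading order. Similar estimates hold on directed networks of identical agents whose mixing time is small compared with $\theta^{-1/2}$. On every strongly connected network with positive self-reliances and error probabilities at least $1/4$, we bound the slow exponents from above in terms of random walk collisions.

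## I. Introduction

Consider a network of agents searching for a target $X^*$ in the unit interval. In the algorithm of Tsiligkaridis, et al., [1], every agent asks on which side of its posterior median the target lies and receives a noisy answer. It then averages its updated belief with the beliefs of its neighbors.

Two point estimates appear in [1]. The output of the algorithm, and the subject of its consistency theorem, is the posterior *mean*. The simulations, which show a benefit from information sharing, measure the error of the posterior *median*. In this paper we ask whether the two behave alike. A companion question is whether a larger, better connected network makes the beliefs agree sooner.

We answer both questions in the negative for unreliable agents. Write the error probabilities as $\epsilon_i=(1-\theta_i)/2$, let $\theta=\max_i\theta_i$, and let $v$ be the stationary distribution of the interaction matrix. Priors are uniform. All exponents are almost sure exponents for the worst agent, at an arbitrary fixed target in $(0,1)$. The first result below needs only strong connectivity, positive self-reliances and $\theta\le1/2$. The other two concern identical agents with self-reliance $a\ge1/2$, on a network whose mixing time $\tau$ makes $\theta\tau^2$ sufficiently small.

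- The exponents of the mean, the tail mass and the disagreement are at most $C\theta^2(\Gamma_n/n+\theta^2n)$ for every $n$. Here $\Gamma_n$ is the expected number of collisions of two random walks in $n$ steps (Thm. 1).
- The medians have exponent $a\theta^2-\frac12a^2\theta^2\sum_iv_i^2+O(\theta^{5/2})$ (Thm. 2).
- The tail mass and the disagreement have exponent $\frac12a^2\theta^2\sum_iv_i^2+O(\tau\theta^3)$, and this exponent is at least a constant multiple of $\theta^3$. The mean obeys the same bounds, except that its lower bound is capped by that for the medians (Thm. 3).

Thus, in a well-mixed network of equally influential agents, the output converges about $M/a^2$ times more slowly than that of an agent who ignores everyone else. The slowdown saturates when $M$ is of order $1/\theta$.

To our knowledge, exponents for these four errors have not been given before. The convergence statements in [1] and in its asynchronous extension [8] carry no rate. The exponential bounds in [1] and [9] concern the value of the belief density at $X^*$, which controls neither the median nor the mean.

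Section II fixes the notation and Section III reviews related work. Section IV recalls the algorithm. The results are stated in Section V and specialized to two families of networks in Section VI. Section VII concludes. The proofs are in the appendices.

## II. Notation

The target $X^*\in(0,1)$ is fixed. Agent $i\in\{1,\dots,M\}$ has at time $t$ a belief density $p_{i,t}$ on $[0,1]$. Its measure is $P_{i,t}$, its distribution function is $F_{i,t}$, its median is $\hat X_{i,t}$, and its mean is $\check X_{i,t}$. Omitting $i$ gives the vector over agents. Products and functions of vectors are taken componentwise. We put $m(u)=\min\{u,1-u\}$.

The interaction matrix $A=(a_{ij})$ is stochastic, with stationary distribution $v$. Define
$$\bar f=\sum_iv_if_i,\qquad \|f\|_v=\sum_iv_i|f_i|,\qquad \Pi=\mathbf 1v^T,\qquad H=\sum_iv_i^2 .$$
Let $d_0=1$, and for $k\ge1$ let $d_k=\frac12\max_{i,j}\sum_l|(A^k)_{il}-(A^k)_{jl}|$ be the coefficient of ergodicity of $A^k$. This sequence is nonincreasing and submultiplicative [15], and $\|(A^k-\Pi)f\|_\infty\le2d_k\|f\|_\infty$. The mixing time and the collision count are
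$$\tau=\sum_{k\ge0}d_k\ge1,\qquad \Gamma_n=\sum_{k=0}^{n-1}\sum_{i,j}v_i\big((A^k)_{ij}\big)^2\ge1 .$$

Fix $0<b<X^*<b'<1$. The query error, output error, tail mass and disagreement are
$$\mathsf Q_t=\max_i|\hat X_{i,t}-X^*|,\qquad \mathsf E_t=\max_i|\check X_{i,t}-X^*|,$$
$$\mathsf D_t=\max_iP_{i,t}\big([0,b]\cup[b',1]\big),\qquad \mathsf V_t=\sum_{y\in\{b,b'\}}\Big(\max_iF_{i,t}(y)-\min_iF_{i,t}(y)\Big).$$
The two summands of $\mathsf V_t$ are dynamic ranges in the sense of [1]. The exponent of a nonnegative sequence $z$ is
$$\mathcal R(z)=\liminf_{t\to\infty}\,-\tfrac1t\log z_t .$$

Logarithms are natural. The constants $C$, and those implied by $O(\cdot)$, are absolute unless a subscript or the context shows a dependence. Terms $o(t)$ may be random and may depend on all parameters.

## III. Prior Work

### A. Probabilistic Bisection

Querying at the posterior median goes back to Horstein [3]. Jedynak, et al., [4] proved that it is optimal for entropy loss, and Waeber, et al., [5] proved geometric convergence for one agent.

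The closest work in method is Frazier, et al., [6]. They show that the medians of a single agent who understates the reliability of its answers converge at some positive exponential rate. From them we take the idea of comparing the masses of $[0,y]$ and $(y,X^*]$. Following the belief distribution function at the target is standard in posterior matching [7].

For networks, a correction to the convergence proof of [1] appeared in [2]. We use the convergence theorems of neither paper. Variants with logarithmic pooling are studied in [9] and, for finitely many hypotheses, in [10].

### B. Linear Pooling in Social Learning

The averaging rule of [1] comes from Jadbabaie, et al., [11]. For finitely many hypotheses and independent, identically distributed observations, Kayaalp, et al., [12] express the learning rate of linear pooling as a Lyapunov exponent and show that logarithmic pooling is faster. Gneiting and Ranjan [13] show that linear pooling tends to overdisperse calibrated forecasts.

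That linear pooling can be slow is therefore known. Here the observations are controlled by the beliefs, and this feedback produces both the fast median and the floor of order $\theta^3$. The path expansion in Appendix B is the usual one for directed polymers [14].

## IV. The Decentralized 20 Questions Algorithm

We code the answers as $\pm1$. Let $\rho_{i,t}(y)=1$ for $y\le\hat X_{i,t}$ and $\rho_{i,t}(y)=-1$ otherwise. The correct answer to the query of agent $i$ is $\sigma_{i,t}=\rho_{i,t}(X^*)$. Put $c_i=a_{ii}\theta_i$.

**Algorithm 1** ([1], with uniform priors). Set $p_{i,0}\equiv1$. At each time $t$:

1. Each agent $i$ asks whether $X^*\le\hat X_{i,t}$ and receives $Y_{i,t+1}\in\{\pm1\}$.
2. The beliefs are updated by
$$p_{t+1}(y)=Ap_t(y)+c\,Y_{t+1}\,\rho_t(y)\,p_t(y).\tag{1}$$
3. Each agent $i$ reports $\check X_{i,t}$.

Integrating (1) gives
$$F_{t+1}(y)=AF_t(y)+c\,Y_{t+1}\,m(F_t(y)).\tag{2}$$
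We write $U_t=F_t(X^*)$ and $x_t=2U_t-\mathbf 1$, so that $\sigma_{i,t}=-\operatorname{sgn}x_{i,t}$ when $x_{i,t}\ne0$. No proof depends on the value of $\sigma_{i,t}$ when $x_{i,t}=0$. Every statement therefore has a mirror image under the reflection $y\mapsto1-y$.

The endpoint densities $L_t=p_t(0)$ and $R_t=p_t(1)$ obey linear recursions with nonnegative coefficients:
$$L_{t+1}=AL_t+c\,Y_{t+1}L_t,\qquad R_{t+1}=AR_t-c\,Y_{t+1}R_t .\tag{3}$$

Informally, the density at $X^*$ gains from every correct answer. A tail gains or loses according to the side of $X^*$ on which the median falls, and these effects nearly cancel. The tails are then worn down mainly by the fluctuations of the answers, and averaging over many agents suppresses those fluctuations.

## V. Convergence Exponents of the Decentralized Algorithm

Thm. 1 rests on Lemmas 1 and 2. Thms. 2 and 3 rest on Lemma 1 and Lemmas 3–5.

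**Assumption 1** (Independent Binary Symmetric Channels). Given the past, the answers at time $t+1$ are independent, and $Y_{i,t+1}=\sigma_{i,t}$ with probability $(1+\theta_i)/2$. Moreover, $0<\theta_i\le\theta\le1/2$.

We realize the channels as
$$Y_{i,t+1}=B_{i,t+1}\sigma_{i,t}+(1-B_{i,t+1})\eta_{i,t+1},\tag{4}$$
where the $B_{i,t}$ are Bernoulli$(\theta_i)$, the $\eta_{i,t}$ are uniform signs, and all are independent. These variables generate the filtration $\mathcal F_t$. The *drift* of an adapted process is the conditional mean of its next increment.

**Assumption 2** (Connectivity). The matrix $A$ is irreducible and has a positive diagonal.

Assumptions 1 and 2 are in force throughout. We use two standard tools.

**Proposition 1** (Uniform Law of Large Numbers). *Fix $n\ge1$. For each horizon $t$, let $(Z_r)$ be an adapted sequence, bounded by a constant that does not depend on $t$. Then, almost surely,*
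$$\max_{0\le s\le u\le t}\Big|\sum_{r=s}^{u-1}\big(Z_{r+n}-\mathbb E[Z_{r+n}\mid\mathcal F_r]\big)\Big|=o(t).$$

This follows from Azuma's inequality in each residue class modulo $n$ and the Borel–Cantelli lemma. Below, estimates involving $s,u$ and $o(t)$ hold almost surely and uniformly in $0\le s\le u\le t$.

**Proposition 2** (Sperner [16], Erdős [17]). *An antichain in $\{\pm1\}^n$ has at most $\binom n{\lfloor n/2\rfloor}\le2^n/\sqrt n$ elements. If $w_1,\dots,w_n\ge w>0$, then at most $\binom n{\lfloor n/2\rfloor}$ of the sums $\sum_k\pm w_k$ lie in any interval of length less than $2w$.*

The first lemma reduces three of the errors to the recursions (3).

**Lemma 1.** *The following hold almost surely.*

*(a) If all medians eventually stay in $(b,b')$, then $\mathsf D_t/\max_i(L_{i,t}+R_{i,t})$ is bounded away from $0$ and $\infty$. Otherwise $\mathcal R(\mathsf D)=0$.*

*(b) $\mathcal R(\mathsf E)\le\mathcal R(\mathsf D)$.*

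*(c) If $M\ge2$, then $\mathcal R(\mathsf V)=\mathcal R(\mathsf D)$.*

*Proof:* See Appendix A.

The next lemma shows that the two tails cannot both decay quickly. Put $S_t=\sum_iv_i\log(L_{i,t}R_{i,t})$.

**Lemma 2.** *If $\theta^2n\le1$, then $\mathbb E[S_{t+n}-S_t\mid\mathcal F_t]\ge-C(\theta^2\Gamma_n+\theta^4n^2)$.*

*Proof:* See Appendix B.

**Theorem 1.** *Under Assumptions 1 and 2, almost surely,*
$$\mathcal R(\mathsf E)\le\mathcal R(\mathsf D)\le C\theta^2\min_{n\ge1}\Big(\frac{\Gamma_n}n+\theta^2n\Big).$$
*If $M\ge2$, the same bound holds for $\mathcal R(\mathsf V)$.*

*Proof:* See Appendix C.

The two-sided estimates need a further assumption.

**Assumption 3** (Identical Unreliable Agents). For all $i$, $\theta_i=\theta$ and $a_{ii}=a\ge1/2$. Moreover, $\delta:=\tau\sqrt\theta\le\delta_0$, where $\delta_0$ is a sufficiently small absolute constant.

The number of agents is unrestricted, and the isolated agent ($M=a=\tau=1$) is included. Under Assumption 3 we write
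$$c=a\theta,\qquad K=a\theta^2,\qquad \mu_0=\tfrac12a^2\theta^2H,\qquad \lambda_0=K-\mu_0 .$$
Note that $c^2\le K$, $\lambda_0\ge K/2$ and $\tau\theta^3\le\theta^{5/2}$.

Call a sequence of positive vectors $G_t$ a *mass sequence with tilt* $\rho_t$ if $G_0$ is a deterministic multiple of $\mathbf 1$, $\rho_t\in[-1,1]^M$ is $\mathcal F_t$-measurable, and
$$G_{t+1}=AG_t+c\,Y_{t+1}\rho_tG_t .$$
The sequences $L_t$ and $R_t$ have tilts $\mathbf 1$ and $-\mathbf 1$. By (2), $P_t((y,z])$ has tilt
$$\frac{m(F_t(z))-m(F_t(y))}{F_t(z)-F_t(y)}.$$

**Lemma 3.** *Under Assumption 3, let $G_t$ have tilt $\rho_t$, and put $g_t=G_t/\bar G_t$. For every sequence of answers, $|\bar G_{t+1}/\bar G_t-1|\le\theta$ and*
$$\|g_t-\mathbf 1\|_\infty\le10\theta\tau\le\tfrac12,\tag{5}$$
$$\Big\|g_t-\mathbf 1-c\sum_{k=0}^{t-1}(A^k-\Pi)(Y_{t-k}\rho_{t-k-1})\Big\|_\infty\le C\theta^2\tau^2.\tag{6}$$
*The drift of $\log\bar G_t$ is*
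$$K\sum_iv_i\sigma_{i,t}\rho_{i,t}-\frac{c^2}2\sum_iv_i^2\rho_{i,t}^2+O(\tau\theta^3).\tag{7}$$

*Proof:* See Appendix D.

The next lemma shows that the medians fall on each side of the target about half the time. In quantile terms, they often miss it by order $\theta$ and are rarely very close to it.

**Lemma 4.** *Under Assumption 3:*

*(a) $\log\bar U_t=o(t)$ and $\log(1-\bar U_t)=o(t)$.*

*(b) $\big|\sum_{r=s}^{u-1}\bar\sigma_r\big|\le C\theta\tau(u-s)+o(t)$.*

*(c) $\sum_{r=s}^{u-1}\sum_iv_i\max\{x_{i,r},0\}\ge\frac\theta{320}(u-s)-o(t)$.*

*(d) There is $h=h(A,\theta)\in(0,1/2]$ such that, for every $i$,*
$$\#\{r\in[s,u):|x_{i,r}|\le h\}\le2\sqrt\theta\,(u-s)+o(t).$$

*Proof:* See Appendix E.

The misses in (c) force mass toward the target, however large the network is.

**Lemma 5.** *Under Assumption 3, let $(G_r,W_r)$ be either $(U_r,L_r)$ or $(P_r((y,X^*]),F_r(y))$. Here $y\in(0,X^*)$ is deterministic and may depend on the horizon $t$. Then $\Phi_r=\log(\bar G_r/\bar W_r)$ satisfies*
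$$\Phi_u-\Phi_s\ge\frac{\theta^3}C(u-s)-o(t).$$

*Proof:* See Appendix F.

We can now state the two main estimates.

**Theorem 2.** *Under Assumptions 1–3, almost surely,*
$$|\mathcal R(\mathsf Q)-\lambda_0|\le C\theta^{5/2}.$$

*Proof:* See Appendix G.

**Theorem 3.** *Under Assumptions 1–3, put*
$$\mu_-=\max\{\mu_0-C\tau\theta^3,\ \theta^3/C\},\qquad\mu_+=\mu_0+C\tau\theta^3 .$$
*Then, almost surely,*
$$\mu_-\le\mathcal R(\mathsf D)\le\mu_+,\qquad \min\{\mu_-,\ \lambda_0-C\theta^{5/2}\}\le\mathcal R(\mathsf E)\le\mu_+ .$$
*If $M\ge2$, then also $\mu_-\le\mathcal R(\mathsf V)\le\mu_+$.*

*Proof:* See Appendix H.

## VI. Comparison with No Information Sharing

For an isolated agent and small $\theta$, Thms. 2 and 3 show that $\mathcal R(\mathsf Q)$, $\mathcal R(\mathsf E)$ and $\mathcal R(\mathsf D)$ are all $\theta^2/2+O(\theta^{5/2})$. We compare two families of networks with this baseline.

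**Corollary 1** (Complete Graphs). *Fix $a\in[1/2,1)$. Let $a_{ii}=a$, let $a_{ij}=(1-a)/(M-1)$ for $i\ne j$, and let $\theta_i=\theta\le\theta_0(a)$. For every $M\ge2$, almost surely,*
$$\mathcal R(\mathsf Q)=a\theta^2\Big(1-\frac a{2M}\Big)+O(\theta^{5/2}),$$
*and each $\mu\in\{\mathcal R(\mathsf E),\mathcal R(\mathsf D),\mathcal R(\mathsf V)\}$ satisfies*
$$\mu=\frac{a^2\theta^2}{2M}+O_a(\theta^3),\qquad \frac1{C_a}\Big(\frac{\theta^2}M+\theta^3\Big)\le\mu\le C_a\Big(\frac{\theta^2}M+\theta^3\Big).$$

*Proof:* Here $H=1/M$ and $d_1=a-\frac{1-a}{M-1}\le a$, so $\tau\le1/(1-a)$. Since $\mu_0\le K/4$ and $\lambda_0\ge3K/4$, the minimum in Thm. 3 equals $\mu_-$ for small $\theta$. Apply Thms. 2 and 3. ∎

Take $a=0.6$, the self-reliance given to unreliable agents in [1], and let $M$ be large and $\theta$ small. Sharing then raises the exponent of the median by about 20%. It multiplies the exponent of the mean by a factor of order $1/M+\theta$.

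**Corollary 2** (Undirected Networks). *Under Assumptions 1 and 2, let $A$ be symmetric with all nonzero entries at least $w$, and let $M\ge2$. Then $\mathcal R(\mathsf E)$, $\mathcal R(\mathsf D)$ and $\mathcal R(\mathsf V)$ are almost surely at most $C\theta^2/M+C_w\theta^{8/3}$.*

*Proof:* Such chains satisfy $(A^k)_{ii}\le1/M+C_w/\sqrt{k+1}$ for all $i$ and $k$ [18]. By symmetry, $\sum_j((A^k)_{ij})^2=(A^{2k})_{ii}$, so $\Gamma_n/n\le1/M+C_w/\sqrt n$. Take $n=\lceil\theta^{-4/3}\rceil$ in Thm. 1. ∎

Hence, for large $M$ and small $\theta$, no topology in this class avoids the slowdown.

## VII. Conclusion

For identical unreliable agents on a rapidly mixing network, the algorithm of [1] has two exponents, whose leading terms add up to $a\theta^2$. Spreading influence over more agents moves almost all of this sum to the median. The agents then query very close to the target long before their means reach it or their beliefs agree. In this regime the algorithm should report the median.

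Several questions remain open. The bounds in Thm. 3 can differ by a factor of order $\tau$ when $H$ is of order $\tau\theta$ or smaller. We have not shown that Thm. 1 is sharp on slowly mixing networks, and in particular that the power $8/3$ is attained on long rings. Exponents for the mean square error would require a separate large deviations analysis.

## Appendix A: Proof of Lemma 1

*(a)* If some median lies outside $(b,b')$ at time $t$, then $\mathsf D_t\ge1/2$. If this happens infinitely often, then $\mathcal R(\mathsf D)=0$. Otherwise, by (2), the vectors $F_t(b)$ and $\mathbf 1-F_t(b')$ eventually obey the two recursions (3). Two positive solutions of the same linear recursion with nonnegative coefficients stay within constant multiples of each other.

*(b)* Let $\omega_{i,t}=\int|y-\hat X_{i,t}|p_{i,t}(y)\,dy$. Since $\int\rho_{i,t}p_{i,t}=0$, equation (1) gives
$$\check X_{t+1}=A\check X_t-c\,Y_{t+1}\omega_t .$$
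Hence $c_i\omega_{i,t}\le\mathsf E_t+\mathsf E_{t+1}$. Also $|\hat X_{i,t}-\check X_{i,t}|\le\omega_{i,t}$, so
$$\int|y-X^*|p_{i,t}(y)\,dy\le\mathsf E_t+2\omega_{i,t}.$$
By Markov's inequality, $\mathsf D_t/(\mathsf E_t+\mathsf E_{t+1})$ is bounded.

*(c)* Since $\mathsf V_t\le2\mathsf D_t$, we have $\mathcal R(\mathsf V)\ge\mathcal R(\mathsf D)\ge0$. For the converse, fix a rational $\kappa>0$ and work on the event $\mathcal R(\mathsf V)>\kappa$.

Let $y\in\{b,b'\}$ and $j\ne i$. By (2), flipping $Y_{i,t+1}$ changes $F_{i,t+1}(y)-F_{j,t+1}(y)$ by $2c_im(F_{i,t}(y))$. So $\mathsf V_{t+1}\ge c_im(F_{i,t}(y))$ with conditional probability at least $1/4$. The conditional Borel–Cantelli lemma then gives $c_im(F_{i,t}(y))<e^{-\kappa t}$ for all large $t$.

By (2), the increments of $F_{i,t}(y)$ tend to zero. As $\mathsf V_t\to0$, the $F_{i,t}(y)$ have a common limit, which is $0$ or $1$.

Suppose $F_t(b)\to\mathbf 1$. Then all medians eventually lie to the left of $b$, so $p_t(X^*)$ and $\mathbf 1-F_t(b)$ obey the same linear recursion. Hence $p_t(X^*)$ is bounded. On the other hand, as in [1, Lemma 5], concavity of the logarithm shows that the increments of $\sum_iv_i\log p_{i,t}(X^*)$ are at least
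$$\sum_iv_ia_{ii}\log(1+\theta_iY_{i,t+1}\sigma_{i,t}).$$
These variables are independent and identically distributed with positive mean, which is a contradiction.

Thus $F_t(b)\to0$, and likewise $F_t(b')\to\mathbf 1$. Therefore $e^{\kappa t}\mathsf D_t$ is bounded. ∎

## Appendix B: Proof of Lemma 2

*Step 1: path expansion.* Let $\gamma_0,\dots,\gamma_n$ be a stationary Markov chain with matrix $A$, independent of the algorithm. Write $E^i$ for the average over paths with $\gamma_0=i$. Write $\mathbf E$ for the expectation over both the path and the answers, given $\mathcal F_t$, and $\|\cdot\|_q$ for the associated norms.

For $0\le k<n$, let $\chi_{jk}$ be the indicator of $\gamma_k=\gamma_{k+1}=j$. Let $Y_{jk},B_{jk},\eta_{jk}$ be the variables of agent $j$ at time $t+n-k$, and let $\sigma_{jk}=\sigma_{j,t+n-k-1}$. With $\vartheta_j=\operatorname{artanh}\theta_j$, put
$$Z=\sum_{j,k}\chi_{jk}\vartheta_jY_{jk},\qquad \Lambda=\sum_{j,k}\chi_{jk}\log(1-\theta_j^2).$$
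Iterating (3) gives
$$L_{i,t+n}=E^i\big[L_{\gamma_n,t}\,e^{\Lambda/2+Z}\big],\qquad R_{i,t+n}=E^i\big[R_{\gamma_n,t}\,e^{\Lambda/2-Z}\big].$$

*Step 2: opposite changes of measure.* Define
$$N=\sum_{j,k}\chi_{jk}\theta_j\eta_{jk},\qquad N_0=E^{\gamma_0}N,\qquad \tilde N=N-N_0,$$
$$\phi=\tfrac14\sin4N-E^{\gamma_0}\big[\tfrac14\sin4N\big].$$
Then $|\phi|\le1/2$ and $E^i\phi=0$. For any function $\xi$ of the path, Jensen's inequality gives
$$\log E^ie^{\xi}\ge E^i\big[(1\pm\phi)(\xi-\log(1\pm\phi))\big].$$
Use the upper sign for $L$ and the lower sign for $R$, add, and average over $i$ with weights $v_i$. The entropy terms satisfy
$$(1+\phi)\log(1+\phi)+(1-\phi)\log(1-\phi)\le\phi^2+\phi^4 .$$
The term $\phi\log(L_{\gamma_n,t}/R_{\gamma_n,t})$ has mean zero, because $\phi$ is an odd function of signs that are independent of $\mathcal F_t$. Since $\gamma_n$ has law $v$, we obtain
$$\mathbb E[S_{t+n}-S_t\mid\mathcal F_t]\ge\mathbf E[\Lambda+2\phi Z-\phi^2-\phi^4].\tag{8}$$

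*Step 3: expansion.* Put $\zeta=\theta^2n\le1$. Khintchine's inequality gives $\|N\|_6\le C\sqrt\zeta$. As $|\frac14\sin4z-z|\le3|z|^3$, it follows that
$$\|\phi-\tilde N\|_2\le C\zeta^{3/2},\qquad\|\phi\|_4\le C\sqrt\zeta .$$
Along a fixed path, $Z$ has at most one term per time step, of size $O(\theta)$ and conditional mean $O(\theta^2)$. So $\|Z\|_2\le C\sqrt\zeta$. Finally, $\mathbf E\Lambda\ge-\mathbf EN^2-\theta^4n$. The right side of (8) is therefore at least
$$-\mathbf EN^2+2\mathbf E[\tilde NZ]-\mathbf E\tilde N^2-C\zeta^2.\tag{9}$$
Since $N_0=\sum_{j,k}(A^k)_{\gamma_0j}a_{jj}\theta_j\eta_{jk}$, we also have
$$\mathbf EN^2-\mathbf E\tilde N^2=\mathbf EN_0^2\le\theta^2\Gamma_n.\tag{10}$$

*Step 4: the feedback term.* By (4),
$$Y_{jk}=(1-\theta_j)\eta_{jk}+\theta_j\sigma_{jk}+(B_{jk}-\theta_j)(\sigma_{jk}-\eta_{jk}).$$
We compute the contribution of each summand to $\mathbf E[\tilde NZ]$.

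The third contributes zero, since $B_{jk}$ is independent of the path, the signs $\eta$ and $\sigma_{jk}$ jointly. Since $\vartheta_j(1-\theta_j)=\theta_j+O(\theta^2)$, the first contributes
$$\mathbf E[\tilde NN]+O(\theta^3n)=\mathbf E\tilde N^2+O(\theta^3n).$$

The second contributes $\sum_{j,k}\vartheta_j\theta_j\mathbf E[\tilde N\chi_{jk}\sigma_{jk}]$. Fix $k$. The signs $\eta_{lk'}$ with $k'\le k$ are independent of $\sigma_{jk}$, so these terms of $N$ contribute nothing. The remaining terms of $N$, multiplied by $\chi_{jk}$, have path average $v_ja_{jj}N_{jk}$, where
$$N_{jk}=\sum_{k'>k}\sum_l(A^{k'-k-1})_{jl}\,a_{ll}\theta_l\eta_{lk'},\qquad \sum_jv_j\mathbf EN_{jk}^2\le\theta^2\Gamma_n .$$
Using Cauchy–Schwarz, (10) and $\sum_j\chi_{jk}\le1$, we get
$$\sum_j\big|\mathbf E[\tilde N\chi_{jk}\sigma_{jk}]\big|\le\sum_jv_j\mathbf E|N_{jk}|+\mathbf E|N_0|\le2\theta\sqrt{\Gamma_n}.$$

As $\Gamma_n\ge1$, it follows that $\mathbf E[\tilde NZ]=\mathbf E\tilde N^2+O(\theta^3n\sqrt{\Gamma_n})$. Insert this and (10) into (9), and use $2\theta^3n\sqrt{\Gamma_n}\le\theta^2\Gamma_n+\theta^4n^2$. ∎

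## Appendix C: Proof of Theorem 1

The matrix $A^M$ is positive, and $\frac12AL_t\le L_{t+1}\le2AL_t$. So the ratios $L_{i,t}/L_{j,t}$ are bounded by a constant depending only on $A$. The same holds for $R_t$. Hence $S_t$ has bounded increments.

For $\theta^2n\le1$, Lemma 2 and Proposition 1 give
$$\liminf_{t\to\infty}S_t/t\ge-C\theta^2(\Gamma_n/n+\theta^2n).$$
For $\theta^2n>1$, this bound follows from the case $n=1$. Since $\log\max_i(L_{i,t}+R_{i,t})\ge S_t/2$, Lemma 1 completes the proof. ∎

## Appendix D: Proof of Lemma 3

We have $\bar G_{t+1}=(1+\alpha_{t+1})\bar G_t$, where
$$\alpha_{t+1}=c\sum_iv_iY_{i,t+1}\rho_{i,t}g_{i,t},\qquad|\alpha_{t+1}|\le\theta.\tag{11}$$
Put $z_{t+1}=cY_{t+1}\rho_tg_t-\alpha_{t+1}g_{t+1}$. Then $\bar z_{t+1}=0$ and $g_{t+1}-\mathbf 1=A(g_t-\mathbf 1)+z_{t+1}$. Since $g_0=\mathbf 1$,
$$g_t-\mathbf 1=\sum_{k=0}^{t-1}(A^k-\Pi)z_{t-k}.\tag{12}$$

Suppose (5) holds at all times $r<t$. For these $r$ we have $\|g_{r+1}\|_\infty\le2(1+\theta)/(1-\theta)\le3$, so $\|z_{r+1}\|_\infty\le5\theta$. Now (12) gives (5) at time $t$.

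By (5), $z_{t+1}=cY_{t+1}\rho_t-\alpha_{t+1}\mathbf 1+O(\theta^2\tau)$. As $(A^k-\Pi)\mathbf 1=0$, substituting this in (12) gives (6).

Finally, $\alpha_{t+1}$ has conditional mean $K\sum_iv_i\sigma_{i,t}\rho_{i,t}g_{i,t}$ and conditional second moment $c^2\sum_iv_i^2\rho_{i,t}^2g_{i,t}^2+O(\theta^4)$. Expanding $\log(1+\alpha_{t+1})$ to second order and using (5) gives (7). ∎

## Appendix E: Proof of Lemma 4

Both $U_r$ and $\mathbf 1-U_r$ are mass sequences. By (5), $|U_{i,r}-\bar U_r|\le10\theta\tau$.

*(a)* If $\bar U_r\le1/4$, then every $U_{i,r}<1/2$. So $\sigma_r$ and the tilt of $U_r$ both equal $\mathbf 1$, and by (7) the drift of $\log\bar U_r$ is $\lambda_0+O(\tau\theta^3)>0$. Apply Proposition 1 from the last time before $t$ at which $\bar U_r>1/4$, or from time $0$ if there is none. This gives $\log\bar U_t\ge-o(t)$. The second claim is the mirror image.

*(b)* Put $u_0=\frac12-12\theta\tau$ and $k_0=(1-u_0)/u_0=1+O(\theta\tau)$. Define
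$$f(z)=\begin{cases}\log z,&z\le u_0,\\[2pt] \log u_0-k_0\log\dfrac{1-z}{1-u_0},&z>u_0.\end{cases}$$
The function $f-\log$ is convex and nondecreasing. We claim that the drift of $f(\bar U_r)$ is at least $\lambda_0\bar\sigma_r-C\tau\theta^3$.

Suppose first that $\bar U_r\le u_0+\theta$. Then every $U_{i,r}<1/2$, so $\bar\sigma_r=1$ and $\bar U_r$ has nonnegative drift. By Jensen's inequality, the drift of $f(\bar U_r)$ is at least that of $\log\bar U_r$, which is $\lambda_0+O(\tau\theta^3)$.

Suppose next that $\bar U_r>u_0+\theta$. Then $\bar U_{r+1}>u_0$, and every entry of the tilt of $\mathbf 1-U_r$ is $-1+O(\theta\tau)$. By (7), the drift of $f(\bar U_r)$ is
$$K\bar\sigma_r+\mu_0+O(\tau\theta^3)=\lambda_0\bar\sigma_r+\mu_0(1+\bar\sigma_r)+O(\tau\theta^3).$$
This proves the claim.

The process $f(\bar U_r)$ has bounded increments, and $\max_{r\le t}|f(\bar U_r)|=o(t)$ by (a). Proposition 1 gives the upper bound on $\sum_r\bar\sigma_r$. The lower bound is its mirror image.

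*(c)* By (2), $x_{r+1}=Ax_r+cY_{r+1}(\mathbf 1-|x_r|)$. Over three steps, all entries of $x$ stay within $O(\theta\tau)$ of $\bar x_r$. By (4), each answer differs from its sign $\eta$ with probability at most $\theta$. Hence
$$x_{i,r+3}=(A^3x_r)_i+c(1-|\bar x_r|)\sum_{k=0}^2(A^k\eta_{r+3-k})_i+e,\qquad\mathbb E\big[|e|\mid\mathcal F_r\big]\le C\theta^2\tau .$$

If $|\bar x_r|>1/2$, then $|x_{i,r+3}|>1/4$. Otherwise, since $(A^k)_{ii}\ge a^k$, each of the three signs of agent $i$ has coefficient at least $\theta/16$. Condition on the other signs and apply Proposition 2 to the interval $[-\theta/32,\theta/16]$. Bound the probability of $|e|>\theta/32$ by Markov's inequality. In both cases,
$$\mathbb P(0\le x_{i,r+3}\le\theta/32\mid\mathcal F_r)\le\tfrac38+C\theta\tau .$$

The agents with $x_{i,r}\ge0$ have total $v$-weight at least $(1-\bar\sigma_r)/2$. By (b) and Proposition 1,
$$\sum_{r=s}^{u-1}\ \sum_{i:\,x_{i,r}>\theta/32}v_i\ge\big(\tfrac18-C\theta\tau\big)(u-s)-o(t)\ge\tfrac1{10}(u-s)-o(t).$$
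This gives (c).

*(d)* Let $n=\lceil\theta^{-2}\rceil$. By Proposition 1, it suffices to find $h$ such that $\mathbb P(|x_{i,t}|\le h\mid\mathcal F_{t-n})\le2\sqrt\theta$ for all $t\ge n$.

Call $Y_{j,r}$, with $t-n<r\le t$, *relevant* if $(A^{t-r})_{ij}>0$. By (2), $U_{i,t}$ is a function of $U_{t-n}$ and the relevant answers. There are at least $n$ relevant answers. Order them by time, and condition on $\mathcal F_{t-n}$ and on all but the last $n$ of them. Let $\mathcal A\subset\{\pm1\}^n$ be the set of values of the last $n$ for which $|x_{i,t}|\le h$.

We show that $\mathcal A$ is an antichain when $h$ is small. Consider two runs from $U_{t-n}$ with answers $Y\ge Y'$. By (2) and induction,
$$U_r-U'_r\ge(1-\theta)A(U_{r-1}-U'_{r-1})+c(Y_r-Y'_r)m(U'_{r-1})\ge0 .$$
If the runs differ at a relevant answer $Y_{j,r}$, then
$$U_{i,t}-U'_{i,t}\ge2c(1-\theta)^n(A^{t-r})_{ij}\,m(U'_{j,r-1}).\tag{13}$$
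If also $|x'_{i,t}|\le1/2$, then Lemma 3, applied to $U'$ and $\mathbf 1-U'$, gives $m(U'_{j,r-1})\ge2^{-n}/12$. So (13) is bounded below by a positive constant depending only on $A$ and $\theta$. Any smaller $h\le1/2$ makes $\mathcal A$ an antichain. By Proposition 2, its uniform measure is then at most $\theta$.

Each of the last $n$ relevant answers has conditional mean in $[-\theta,\theta]$ given the preceding ones. Hence the density of their joint law, with respect to the uniform law, has second moment at most $(1+\theta^2)^n\le4$. By Cauchy–Schwarz, $\mathcal A$ has probability at most $2\sqrt\theta$. ∎

## Appendix F: Proof of Lemma 5

Let $\rho$ and $\rho'$ be the tilts of $G$ and $W$, and put $J=\rho'-\rho$. We omit the time index where possible. For both pairs,
$$\rho'_i\ge0,\qquad J_i=0\ \text{ if }x_i\le0,\qquad x_i\le J_i\le2\ \text{ if }x_i>0.\tag{14}$$
Indeed, both tilts equal $1$ when $x_i\le0$. When $x_i>0$, the first pair has $J_i=x_i/U_i$. The second pair has $J_i=x_i/G_i$ if $W_i\le1/2$, and $J_i=1+\rho'_i$ otherwise.

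Let $g=G/\bar G$, $g'=W/\bar W$ and $e=\|g-g'\|_v$. Define $\alpha$ and $\alpha'$ by (11). Then $\alpha-\alpha'=c\sum_iv_iY_i\Delta_i$, where
$$\Delta=\rho g-\rho'g'=-Jg'+\rho(g-g'),\qquad\|\Delta\|_v\le2\bar J+e .$$
The increment of $\Phi$ is
$$(\alpha-\alpha')-\tfrac12(\alpha^2-\alpha'^2)+O(\theta^3\|\Delta\|_v).$$

By (14), $\sigma_iJ_i=-J_i$. So the conditional mean of $\alpha-\alpha'$ is at least $K(\sum_iv_iJ_ig'_i-e)$. The conditional mean of $\alpha^2-\alpha'^2$ is
$$c^2\sum_iv_i^2(\rho_i^2g_i^2-\rho_i'^2g_i'^2)+O(\theta^4\|\Delta\|_v).$$
Since $\rho_i^2-\rho_i'^2=-J_i(\rho_i+\rho'_i)\le J_i$, each bracket in this sum is at most $J_ig_i'^2+4|g_i-g'_i|$. Using $c^2v_i\le K$ and (5), we obtain
$$\mathbb E[\Phi_{r+1}-\Phi_r\mid\mathcal F_r]\ge K\big((\tfrac12-C\theta\tau)\bar J_r-Ce_r\big).\tag{15}$$

It remains to bound $e_r$. Subtracting the expansions (6) for $g$ and $g'$ gives
$$e_r\le\theta\sum_{k=0}^{r-1}\big\|(A^k-\Pi)(Y_{r-k}J_{r-k-1})\big\|_v+C\theta\delta^2 .$$
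The $k$th norm is at most $2\bar J_{r-k-1}$, by stationarity of $v$. It is also at most $4d_k$. Put $\ell=\lceil\tau/\sqrt\theta\rceil$. Then $\theta\ell\le2\delta$ and
$$\sum_{k\ge\ell}d_k\le d_\ell\tau\le\tau^2/\ell\le\delta .$$
Use the first bound for $k<\ell$ and the second for $k\ge\ell$. Summing over $r$ yields
$$\sum_{r=s}^{u-1}e_r\le4\delta\sum_{r=s}^{u-1}\bar J_r+C\theta\delta(u-s)+4\theta\ell^2 .$$

Together with (15) and Proposition 1, this gives
$$\Phi_u-\Phi_s\ge K\Big(\frac13\sum_{r=s}^{u-1}\bar J_r-C\theta\delta(u-s)\Big)-o(t).$$
By (14) and Lemma 4(c), the sum is at least $\theta(u-s)/320-o(t)$. The lemma follows when $\delta_0$ is small enough. ∎

## Appendix G: Proof of Theorem 2

*Lower bound.* Put $\lambda_-=\lambda_0-C_1\theta^{5/2}>0$, with $C_1$ a large absolute constant, and fix $0<\kappa<\lambda_-$. For a large horizon $t$, let $y=X^*-e^{-\kappa t}$, $G_r=P_r((y,X^*])$ and $W_r=F_r(y)$. Let $r_*$ be the first $r\le t$ with $\bar G_r\ge h/4$, or $r_*=t$ if there is none.

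For $r<r_*$, (5) gives $G_{i,r}<h/2$. If $|x_{i,r}|>h$, then $W_{i,r}$ and $U_{i,r}$ lie on the same side of $1/2$, so the $i$th entry of the tilt of $G_r$ is $\sigma_{i,r}$. By (7), the drift of $\log\bar G_r$ is at least
$$\lambda_0-C\tau\theta^3-2K\sum_{i:\,|x_{i,r}|\le h}v_i .$$
Lemma 4(d) and Proposition 1 now give
$$0\ge\log\bar G_{r_*}\ge-\kappa t+\lambda_-r_*-o(t).$$
So $r_*\le(\kappa/\lambda_-)t+o(t)$. For large $t$ it follows that $r_*<t$, and hence $\Phi_{r_*}\ge\log(h/4)$.

By Lemma 5 on $[r_*,t]$, $\Phi_t$ tends to infinity with the horizon. Since $\bar W_t\le e^{-\Phi_t}$, (5) gives $W_{i,t}<1/2$ for all $i$ and all large $t$. This means $\hat X_{i,t}>X^*-e^{-\kappa t}$. With the mirror statement, $\mathcal R(\mathsf Q)\ge\kappa$.

*Upper bound.* The function $Kz-\frac12c^2v_iz^2$ is nondecreasing on $[-1,1]$. So for every tilt, the drift (7) is at most $\lambda_+:=\lambda_0+C\tau\theta^3$.

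Fix $\kappa>\lambda_+$ and let $I_t=[X^*-e^{-\kappa t},X^*+e^{-\kappa t}]$. Proposition 1 and (5) give
$$P_{i,t}(I_t)\le e^{(\lambda_+-\kappa)t+o(t)}\to0 .$$
If $\mathcal R(\mathsf Q)>\kappa$, then eventually $\hat X_{i,t}\in I_t$, so $|x_{i,t}|\le2P_{i,t}(I_t)\to0$. This contradicts Lemma 4(d). Hence $\mathcal R(\mathsf Q)\le\lambda_+\le\lambda_0+C\theta^{5/2}$. ∎

## Appendix H: Proof of Theorem 3

By (7), the drift of $\log\bar L_r$ is $K\bar\sigma_r-\mu_0+O(\tau\theta^3)$. Lemma 4(b) and Proposition 1 give
$$\big|\log(\bar L_u/\bar L_s)+\mu_0(u-s)\big|\le C\tau\theta^3(u-s)+o(t).$$
Lemma 5 for the pair $(U,L)$, together with Lemma 4(a), gives
$$\log(\bar L_u/\bar L_s)\le-\theta^3(u-s)/C+o(t).$$
Therefore
$$-\mu_+(u-s)-o(t)\le\log(\bar L_u/\bar L_s)\le-\mu_-(u-s)+o(t),\tag{16}$$
and the same holds for $R$.

By Thm. 2, the medians eventually stay in $(b,b')$. Lemma 1, (5) and (16) now give every assertion except the lower bound on $\mathcal R(\mathsf E)$.

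For that bound, fix $0<\kappa<\lambda_-$. Choose $t_0$ such that $\mathsf Q_r<e^{-\kappa r}$ for all $r\ge t_0$. Let $t_0\le s\le t$ and $0\le y\le X^*-e^{-\kappa s}$. From time $s$ on, $F_r(y)$ obeys the same recursion as $L_r$. By (5), $F_s(y)\le\mathbf 1\le2L_s/\bar L_s$. Hence, uniformly in $s$ and $y$,
$$F_{i,t}(y)\le2L_{i,t}/\bar L_s\le e^{-\mu_-(t-s)+o(t)} .$$

Splitting $[0,X^*]$ at the points $X^*-e^{-\kappa s}$ gives
$$\int_0^{X^*}F_{i,t}(y)\,dy\le e^{-\kappa t}+e^{o(t)}\sum_{s=t_0}^te^{-\kappa s-\mu_-(t-s)}\le e^{-\min\{\kappa,\mu_-\}t+o(t)} .$$
The mirror estimate holds for $\int_{X^*}^1(1-F_{i,t}(y))\,dy$. The error $\check X_{i,t}-X^*$ is the difference of these two integrals. Letting $\kappa\uparrow\lambda_-$ completes the proof. ∎
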